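# The Cost of Sorting in Project Scheduling with Multiple Learning Opportunities

Claude

*Autonomous unpublished manuscript*

We study resource-unconstrained projects in which an activity becomes shorter when some of its teacher activities finish before it starts. The saving is any monotone function of the finished teachers that leaves a positive duration. For $n$ activities and $m$ precedence and learning arcs, Hill and Vossen minimize the makespan in $O(nm\log n)$ time. A classical Dijkstra-type method needs only $O(m+n\log n)$ time, but it sorts all activities. All bounds count a real addition, subtraction or comparison, or an evaluation of a learning function, as one step.

We give a deterministic algorithm that computes all earliest completion times, and hence an optimal schedule, in time $O(m\sqrt{\log n\log\log n}+\sum_j q_j\log q_j)$, where activity $j$ has $q_j$ teachers. An error-free randomized version replaces the sum, in expectation, by a quantity $\Psi$ that counts each teacher only once.

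For every learning network, we show that computing all earliest completion times requires $\Omega(\Psi)$ expected steps in the worst case when learning functions are accessed by evaluation. Thus a family of sparse learning networks admits expected time $o(n\log n)$ on all its sparse projects exactly when $\Psi=o(n\log n)$.

*Key words:* project scheduling; autonomous learning; sorting barrier; lower bounds

## 1. Introduction

The critical path method schedules a project in linear time because it processes activities in topological order. It never needs their chronological order. This changes when activities can learn from each other. An activity may gain from waiting for a teacher, and such optional relations can form cycles, so that no topological order is available.

Hill and Vossen (2024) introduced this problem without resource constraints and called its general form PSP-ML. Their main result (Theorem 4) solves it in $O(n(n+|\mathcal A|+|\mathcal L|\log|\mathcal L|))$ time, where $\mathcal A$ and $\mathcal L$ are the precedence and learning arcs. Write $m=|\mathcal A|+|\mathcal L|$. The method of Knuth (1977) adapts readily to give $O(m+n\log n)$, and we treat this as the bound to beat.

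We show that the sorting a project requires is governed by its sets of teachers. Let $q_j$ be the number of teachers of activity $j$, and define

$$\Phi=\sum_{\text{learners } j} q_j\log q_j,\qquad \Psi=\sum_{\text{teachers } i}\log \bar q_i,\qquad \bar q_i=\max_{(i,j)\in\mathcal L}q_j .$$

Note that $\Psi\le\min\{\Phi,n\log n\}$. In the unit-cost model of Section 3, our contributions are the following.

- We solve PSP-ML deterministically in $O(m\sqrt{\log n\log\log n}+\Phi)$ time (Theorem 2). This is $o(n\log n)$ whenever $m=O(n)$ and each activity has $n^{o(1)}$ teachers.
- We solve it without error in expected time $O(m\sqrt{\log n\log\log n}+\Psi)$ (Theorem 3).
- We show that the terms $\Psi$ and $\Phi$ are necessary. For every learning network, computing all earliest completion times by evaluating the learning functions takes $\Omega(\Psi)$ expected steps in the worst case (Theorem 4). For every sequence of teacher counts, there is a network on which the makespan alone takes $\Omega(\Phi)$ algebraic operations, even with linear learning functions (Theorem 5).

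We do not show that the term $m\sqrt{\log n\log\log n}$ is necessary. The results are asymptotic, and we report no experiments.

Section 2 discusses earlier work and Section 3 states the model. Section 4 treats scheduling in chronological order. Section 5 develops the new algorithms, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Related Literature

Scheduling with learning effects is surveyed by Biskup (2008). Optional learning arcs were used by Hill et al. (2021) in resource-constrained projects. From Hill and Vossen (2024) we take the optimality equations, and the observation that an activity need only consider initial segments of its teachers in order of completion.

Knuth (1977) extended Dijkstra's algorithm to a broad class of monotone equations, which Ramalingam and Reps (1996) enlarged further. Möhring et al. (2004) use a method of this kind for AND/OR precedences with positive time lags. Proposition 2 applies this technique, and we claim no novelty for it.

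Duan et al. (2025) first computed directed shortest paths in sparse real-weighted graphs in $o(n\log n)$ time. Duan et al. (2026) reached $O(n\sqrt{\log n\log\log n})$ on such graphs, using a grouping idea of Duan et al. (2018). Grishin and Zabokritskiy (2026) lowered the exponent of $\log\log n$ to $1/4$. We borrow three ideas from the papers of Duan et al.: recursive calls that may stop early, local searches of bounded size, and charging work to the edges of a spanning forest. We improve no bound for ordinary shortest paths.

The closest work is that of Chen et al. (2027), who extend the bound of Duan et al. (2026) to shortest hyperpaths. Our correctness proof is related to their argument about the last completed parent of a vertex. Their costs add over the tails of a hyperedge, whereas ours take a maximum. More importantly, their hyperedges are listed explicitly, and an activity with $q$ teachers would need $2^q$ of them.

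The main new element here is the treatment of unbounded teacher sets at an additive and optimal cost. It combines incrementally repaired teacher lists with an ordering lemma (Lemma 4) that replaces the pivots of earlier algorithms. That lemma uses the heavy-child argument of Sleator and Tarjan (1983). Our randomized rule is a form of exponential weighting (Littlestone and Warmuth 1994), and $\Psi$ is akin to the complexity of local sorting studied by Goddard et al. (1993).

## 3. Project Scheduling with Learning Opportunities

A project has an acyclic precedence network $(\mathcal V,\mathcal A)$ with a unique source $s$ and a unique sink $t$. Durations satisfy $d_j\ge0$ and $d_s=d_t=0$. An arc $(i,j)$ of the learning network $(\mathcal V,\mathcal L)$ makes $i$ a *teacher* of the *learner* $j$. Its ends are distinct and are not joined by a precedence path.

Let $\mathcal P_j$ and $\mathcal T_j$ be the immediate predecessors and the teachers of $j$. The learning function $l_j$ is nondecreasing on the subsets of $\mathcal T_j$, with $l_j(\varnothing)=0$. For each learner, $l_j(\mathcal T_j)<d_j$.

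A selection $(Y_j\subseteq\mathcal T_j)_j$ is *feasible* if its learning arcs together with $\mathcal A$ are acyclic. Activity $j$ then starts once $\mathcal P_j\cup Y_j$ has finished and lasts $d_j-l_j(Y_j)$. PSP-ML asks for a feasible selection that minimizes the completion time of $t$. Its optimality equations are

$$u_s=0,\qquad u_j=\min_{Y\subseteq\mathcal T_j}\Big\{\max_{i\in\mathcal P_j\cup Y}u_i+d_j-l_j(Y)\Big\}\quad(j\ne s).\tag{1}$$

**Proposition 1** (Hill and Vossen 2024). *If $u$ solves (1), then minimizers in (1) form a feasible selection with completion times $u$. No feasible selection completes any activity $j$ before $u_j$.*

*Proof.* The value of $u$ does not decrease along precedences and strictly increases along selected learning arcs. So there is no cycle, and $u$ is the schedule of the selection. The second claim follows from (1) by induction along a topological order of the competing selection. ∎

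We call the $u_j$ the *earliest completion times*.

Our algorithms add, subtract and compare reals at unit cost, and otherwise use words of $O(\log n)$ bits. As in the bound of Hill and Vossen, evaluating $l_j$ is one step. Each set we evaluate consists of an earlier set and one more element, and is stored as such a pair. The convention is therefore literal when $l_j$ is a constant-time function of the number or total weight of the teachers. Logarithms have base two.

**Table 1. Main notation.**

| Symbol | Meaning |
|---|---|
| $n,\ m,\ N$ | Numbers of activities, arcs and events |
| $I(v),\ w_v$ | Inputs and delay function of event $v$ |
| $T(v),\ a(v)$ | True key and current label of $v$ |
| $b,\ B$ | Global clock and bound of a recursive call |
| $U_C$ | Events that the clock passes during call $C$ |
| $\lambda,\ k,\ R,\ H$ | Parameters defined in (4) |

## 4. Scheduling in Chronological Order

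### 4.1. An Example Project

Suppose that an activity of duration 6 saves one period per finished teacher, and that it may start at time 0. If its teachers finish at times 1, 2 and 3, its earliest completion time is $\min\{6,\,1+5,\,2+4,\,3+3\}=6$. If the second teacher finishes at 1.5, the answer becomes 5.5.

Every order statistic of the teachers can matter in this way, which is the source of our lower bounds. Also, moving one teacher forward can change many initial segments at once. An algorithm that works with provisional times must avoid recomputing them all.

### 4.2. Event Networks

An *event network* has events $0,\dots,N-1$. The root $0$ has no inputs. Every other event $v$ has a set $I(v)\not\ni v$ of inputs and a nonincreasing delay function $w_v$ from the nonempty subsets of $I(v)$ to $[0,\infty]$. We require that, in some ordering of the events, each $v\neq0$ has finite delay on a set of earlier inputs.

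To break ties we use *keys* $\kappa=(\tau,z)$, where $\tau\ge0$ is a time and $z\geq0$ is an integer. Keys are ordered lexicographically, and $\infty$ exceeds them all. The key $(\tau,z)$ *belongs to* event $z\bmod N$. Put $\kappa^+=(\tau,z+1)$ and

$$\kappa\oplus_v w=(\tau+w,z'),$$

where $z'$ is the least integer above $z$ that is congruent to $v$ modulo $N$. This key belongs to $v$, exceeds $\kappa$, and is nondecreasing in $\kappa$ and $w$. For $w=\infty$ the result is $\infty$.

We seek *true keys* that satisfy

$$T(0)=(0,0),\qquad T(v)=\min_{\varnothing\ne Z\subseteq I(v)}\Big(\max_{x\in Z}T(x)\Big)\oplus_v w_v(Z).\tag{2}$$

Let $P(x,v)=\{y\in I(v):T(y)\le T(x)\}$. Enlarging $Z$ without changing its maximum cannot increase its value, so

$$T(v)=\min_{x\in I(v)}T(x)\oplus_v w_v(P(x,v)).\tag{3}$$

**Proposition 2.** *Equations (2) have a finite solution, computable in $O(N\log N+\sum_v|I(v)|)$ time. PSP-ML can be solved in $O(m+n\log n)$ time.*

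*Proof.* Start with tentative key $(0,0)$ at the root and $\infty$ elsewhere. Repeatedly fix the unfixed event $x$ of least tentative key, and call this key $T(x)$. For each unfixed $v$ with $x\in I(v)$, lower its tentative key to $T(x)\oplus_v w_v(Z)$ if that is smaller, where $Z$ is its set of fixed inputs.

The ordering requirement ensures that every event is fixed at a finite key. Keys are fixed in increasing order. By monotonicity, $T(v)$ is the minimum in (2) over sets of inputs fixed before $v$. Every other set contains a key above $T(v)$, so (2) holds. A Fibonacci heap (Fredman and Tarjan 1987) gives the time bound.

For a project, take the activities as events, with $I(j)=\mathcal P_j\cup\mathcal T_j$. Put $w_j(Z)=d_j-l_j(Z\cap\mathcal T_j)$ if $Z\supseteq\mathcal P_j$, and $w_j(Z)=\infty$ otherwise. The time coordinates of (2) are then (1). ∎

## 5. Scheduling without Global Sorting

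From now on we represent the project by a finer event network.

- Activity $i$ has a *completion event* $c_i$, and $c_s$ is the root.
- A chain of *copies* follows $c_i$, one for each arc leaving $i$, with the learning arcs first. Each copy has the preceding event as its only input and has delay zero. Copies for learning arcs are called *ports*.
- For $j\ne s$, the copies for the precedences into $j$ are the leaves of a binary tree with root $r_j$. An internal event has delay zero on its two children together, and infinite delay otherwise.
- The inputs of $c_j$ are $r_j$ and the ports into $j$. Its delay on $Z$ is infinite if $r_j\notin Z$. Otherwise it is $d_j-l_j(Y)$, where $Y$ is the set of teachers with a port in $Z$.

We have $N=\Theta(m)$, and *each event is an input of at most two events*. The times of the completion events solve (1). We number each chain consecutively, so that its true keys are consecutive keys.

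### 5.1. Local Updates

Every event has a label $a(x)$, initially $\infty$. Every event $v$ keeps a doubly linked list of its inputs with finite labels, sorted by label. The entry of $x$ in this list stores a set $Z(x,v)$.

To *fire* $x$ with a key $\kappa\le a(x)$ belonging to $x$, we set $a(x)=\kappa$. For each $v$ with $x\in I(v)$, we then place $x$ correctly in the list of $v$. The set $Z(x,v)$ becomes the set of the preceding entry together with $x$, or $\{x\}$ if there is no such entry.

An event $x$ with a finite label has at most four *signals*. For each $v$ with $x\in I(v)$, they are:

1. the key $a(x)\oplus_v w_v(Z(x,v))$, if it is finite;
2. the label of the entry after $x$ in the list of $v$, if there is one.

A signal of the second kind asks the next entry to refresh its set. Lists are thus repaired one entry at a time. We only fire with $T(0)$ or with keys that arose as signals.

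A firing of $x$ is *exact* if its key is $T(x)$ and all other members of all sets $P(x,v)$ are already complete. An event is *complete* once it has had an exact firing. Firings that are later undone are disregarded.

**Lemma 1.** *(a) Every signal of $x$ exceeds $a(x)$. Every label or signal belonging to $y$ is at least $T(y)$.*

*(b) If $x$ is complete, then $a(x)=T(x)$. For each $v$ with $x\in I(v)$, the list of $v$ begins with $P(x,v)$ in the order of true keys, and $Z(x,v)=P(x,v)$.*

*Proof.* (a) The first claim is immediate. Labels only decrease, so all members of $Z(x,v)$ have labels at most $a(x)$. By induction over the firings, their true keys are also at most $a(x)$. By (2), a signal of the first kind is therefore at least $T(v)$. A signal of the second kind is a label.

(b) Use induction on $T(x)$. The other members of $P(x,v)$ carry their true keys. By (a), inputs outside $P(x,v)$ have labels above $T(x)$. An exact firing therefore produces the stated position and set. Every later firing of $x$ is again exact. ∎

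### 5.2. Optimization Strategy

Set

$$\lambda=\big\lceil\sqrt{\log N\log\log N}\,\big\rceil,\quad k=\lceil\lambda/\log\lambda\rceil,\quad R=2^\lambda,\quad H=\lceil(\log N)/\lambda\rceil.\tag{4}$$

Then $k\log k=O(\lambda)$, $\lambda/k=O(\log\log N)$ and $H\log\log N=O(\lambda)$. Also, $R$ grows faster than every power of $\log N$. We assume that $N$ exceeds a suitable constant, and use Proposition 2 otherwise.

A global *clock* $b$ starts at $(0,0)$. Each recursive call has a level $h$, a bound $B$, and a multiset $S$ of keys called its *pool*. It tries to advance the clock to $B$. To *release* $x$ is to add its signals that are at least $b$ to the pool. To *settle* $x$ is to mark it permanently.

A call of positive level first explores the consequences of each key in its pool. It maintains a set $X$ of events visited by aborted explorations.

**Algorithm 1.** Explore$(\kappa_0,B)$

```
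Q ← {κ0}                                  (a binary heap)
while Q is not empty:
    remove the least key κ and all its copies; let x be its event
    if κ ≤ a(x):
        visit x
        fire x with κ, visiting each list entry passed while placing x
        add to Q the signals of x that are below B
Abort at once on visiting an event of X or a k-th distinct event.
```

Each list has a permanent pointer to its last entry with label below $b$, or to its head if there is none. The pointer is advanced when the list is accessed. To place $x$, we unlink its old entry and walk forward from this pointer. Within one exploration, a later walk in the same list resumes at the entry placed last. This is valid because the keys removed from $Q$ increase.

**Algorithm 2.** Advance$(h,B,S)$

```
 1  for each event, keep in S only one copy of its least key
 2  if h = 0:
 3      b ← min(B, min S)
 4      while b < B and fewer than R^2 events were settled during this call:
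 5          delete all copies of b from S; let x be the event of b
 6          if b ≤ a(x): fire x with b, release x, settle x
 7          b ← min(B, min S)
 8      return S
 9  X ← ∅;  W ← ∅
10  for each κ in S, in order of event number:
11      Explore(κ, B)
12      if it aborted: undo its firings and add its visited events to X
13      else: delete κ from S and add its fired events to W
14  while b < B and fewer than R^(h+2) events were settled during this call:
15      κ ← the R^h-th least key of S;  B' ← min(B, κ+)
16      extract from S the multiset S' of all keys below B'
17      add to S the keys returned by Advance(h−1, B', S')
18  for each unsettled x in W: release x, and settle it if a(x) < b
19  return S
```

Missing minima and order statistics are $\infty$, and $\infty^+=\infty$. The counts of settled events include descendant calls. The top call is Advance$(H,\infty,\{(0,0)\})$.

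### 5.3. Achieving Optimality

**Theorem 1.** *Throughout Algorithm 2, the clock does not decrease, all keys in pools are at least $b$, and every event with $T(x)<b$ is complete. No event is settled twice. On termination all events are complete, and an optimal schedule can be read off in $O(N)$ time.*

*Proof.* The pools of suspended calls contain only keys at least as large as the bound of the running call. The clock changes only in lines 3 and 7. This gives the first two claims.

We prove the third by induction over the changes of $b$. Just before a change, let $y$ be the incomplete event of least true key, if there is one. It suffices to show that $T(y)\ge B$ or that $T(y)$ is in a pool.

Once $T(y)$ is in a pool, a copy stays in the pools until $y$ is fired with it. Indeed, line 1 keeps a copy, and lines 5 and 13 delete it only together with such a firing, because $T(y)\le a(y)$. This settles the case $y=0$, since any firing of the root with $T(0)$ is exact.

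For $y\ne0$ we find a complete event $x$ with the following property:

> (∗) From the first exact firing of $x$ onward, $T(y)$ is a signal of $x$, and $y$ has not been fired with $T(y)$.

Suppose that $y$ has never been fired with $T(y)$. Let $x$ attain the minimum in (3) for $y$. It is complete because $T(x)<T(y)$, and (∗) follows from Lemma 1(b).

Otherwise, consider the last firing of $y$ with $T(y)$. It was not exact, so for some $v$ a member of $P(y,v)\setminus\{y\}$ was then incomplete. Let $x$ be the member of this set with the largest true key. It was incomplete too, since its completeness would imply that of the others. It is complete now, by the choice of $y$. From its first exact firing onward, $y$ directly follows it in the list of $v$, with label $T(y)$. Again (∗) holds.

If $x$ has been released while complete, then $T(y)$ entered a pool, because $T(y)\ge b$ held at that time by induction. By (∗) a copy is still there.

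If not, the first exact firing of $x$ occurred in an unaborted exploration of some call $C$. The key $T(y)$ is at least the bound of $C$, for otherwise that exploration would have gone on to fire $y$ with it. The event $x$ is unsettled, because an event is complete and is released when it is settled (see below). Since $x$ lies in the set $W$ of $C$, that call has not yet reached line 18. Thus $C$ is an ancestor of the running call, and $T(y)\ge B$.

The fact about settling uses only the invariant at earlier times. In line 18, a settled event has $T(x)\le a(x)<b$ and is complete. In line 6, the inequality $T(x)<b$ would give $a(x)<b$. Hence $T(x)=b$ and the firing is exact. This completes the induction.

After line 6, line 7 moves the clock past $T(x)$. So settled events have labels below the clock and are never settled again. Since $R^{H+2}>N$, the top call can end only with $b=\infty$. All events are then complete. Scanning the lists gives minimizers in (3), and hence in (1). Proposition 1 applies. ∎

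### 5.4. Counting and Storing Keys

The keys left after line 1 are the *seeds* of a call. A call of level $h$ has at most $R^{h+1}$ seeds. It is *full* if it ends with $b=B$, and *partial* otherwise.

If call $C$ moves the clock from $b_0$ to $b_1$, put

$$U_C=\{x:b_0\le T(x)<b_1\}.$$

For a call of positive level, the sets of its children partition $U_C$. Hence $\sum_C|U_C|\le(H+1)N$.

An event that is fired or visited has a label of at least $b$ at that moment, so its true key is at least $b$ by Theorem 1. It follows that all events settled during $C$ lie in $U_C$. A visited event also has its true key below $B$. Therefore

$$X\subseteq U_C\ \text{ if $C$ is full},\qquad |X|\le kR^{h+1}\le \tfrac kR|U_C|\ \text{ if $C$ is partial}.\tag{5}$$

**Lemma 2.** *Algorithm 2 terminates, and the following hold.*

*(a) If $\sigma$ events are settled during a call, at most $8\sigma$ pool keys are created during it.*

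*(b) All partial calls together have at most $N$ seeds.*

*(c) Each call has at most $R^3$ children, and there are $O(N/\log N)$ calls.*

*Proof.* (a) A release without settling occurs only in line 18 of a partial call. Such a call makes at most $kR^{h+1}$ of these releases, while at least $R^{h+2}$ events are settled during it. Over all levels there are at most $\sigma Hk/R\le\sigma$ of them. Each release creates at most four keys.

(b) A partial call has at most $|U_C|/R$ seeds, and $H+1\le R$.

(c) Consider a child, other than the last, of a call of level $h$. If it is partial, at least $R^{h+1}$ events are settled during it. If it is full, its bound is below $B$, so it receives at least $R^h$ keys, and it returns none of them.

Fewer than $R^{h+2}$ events are settled before the last child starts. By (a), at most $9R^{h+2}$ keys are available up to then. So there are at most $R+9R^2+1\le R^3$ children.

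The same alternative shows that each level has at most $10N/R$ calls that are not last children. The total number of calls is thus at most $(H+1)(1+10HN/R)$.

A call of level 0 creates at most $4R^2$ keys and deletes a key in every iteration. Termination follows by induction on the level, since the bound on the children applies to every initial part of the loop. ∎

At level 0 the pool is a binary heap. At higher levels it is stored in an array, built just before line 14. The first $|X|$ positions are assigned to the events of $X$ in an order that we call the *layout*. Every remaining seed belongs to an event of $X$ and is placed at that event's position. Keys returned by children are appended. Empty positions hold $\infty$.

A child $C'$ returns at most $9|U_{C'}|$ keys, so at most $10|U_C|$ positions are used. Above the array we keep a binary tournament tree of height $\lceil\log 10N\rceil$. Each node stores the least key below it, and only ancestors of used positions are created.

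In a full call, the children divide $X$ into *classes* $X\cap U_{C'}$. Let $\gamma(x)$ be the distance in the layout from $x$ back to the previous member of its class, or the position of $x$ if there is none. Define

$$\Gamma(C)=\sum_{x\in X}\log\gamma(x).$$

We will repeatedly use the inequality

$$\log\gamma\le\log\theta+\gamma/\theta\qquad(\gamma,\theta>0).\tag{6}$$

**Lemma 3.** *Apart from the computation of layouts, Algorithm 2 takes $O(N\lambda+\sum_C\Gamma(C))$ time, where the sum runs over the full calls of positive level.*

*Proof.* By Lemma 2 and (4), we can afford $O(\lambda)$ per pool key, $O(\lambda)$ per seed of a partial call, and $O(|U_C|\log\log N+\log N)$ per call.

*Work outside lines 15–16.* Entries with labels below $b$ never move, so the permanent list pointers cost $O(N)$ in total. At level 0, a heap operation costs $O(\lambda)$. Each key handled there is created there, is deleted there, or is a seed of a partial call.

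An exploration passes each entry at most once. It therefore costs $O(\log k)$ per visited event, plus $O(1)$, including any undoing. An unaborted exploration costs $O(\lambda)$, including its share of line 18, and deletes a key. An aborted one visits at most one event that is already in $X$. The seeds of aborted explorations belong to distinct events of $X$, so these explorations cost $O(|X|\log k)$ together.

Line 1 takes constant time per key. The order in line 10 takes $O(\log\log N)$ per seed, using the integer priority queue of van Emde Boas (1977). Each such key is either deleted or is one of at most $|X|$ remaining seeds. Building, extending and returning the array costs $O(|U_C|)$, plus $O(\log N)$ per child.

*One extraction step.* Let $\nu$ be the number of tree nodes with value below $B'$. These nodes form the root paths of the extracted positions. We claim that lines 15–16 take $O(1+\nu)$ time.

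Frederickson (1993) finds the $p$ least nodes of a binary min-heap in $O(p)$ time. We break ties by node index, with parents first. Apply this for $p=1,2,4,\dots$, until the nodes found include $R^h$ leaves, a value of at least $B$, or the whole tree. This happens as soon as $p>\nu$, if not before. Linear-time selection among the leaves found determines $B'$. A traversal of the $\nu$ nodes then extracts the keys and repairs the tree.

*Root paths.* Consider positions $p_1<\dots<p_g$ with gaps $\gamma_i=p_i-p_{i-1}$, where $p_0=0$. Nodes at height $d$ correspond to blocks of $2^d$ positions. From one occupied block to the next but one, the gaps add up to at least $2^d$. Hence at most $2+2\sum_i\min\{1,\gamma_i/2^d\}$ blocks are occupied. Summing over $d$, the root paths contain

$$O\Big(\log N+\sum_i(1+\log\gamma_i)\Big)\tag{7}$$

nodes.

*Regular extractions.* Call the extraction of a key *regular* if it comes from the layout position of an event $x$ and goes to a child $C'$ with $x\in U_{C'}$. In a full call, (7) bounds the cost of these extractions by $O(|X|+\Gamma(C))$, plus $O(\log N)$ per child. In a partial call their cost is $O(|X|\log N)=O(|U_C|)$, by (5).

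*Other extractions.* Suppose a call makes $g$ other extractions. For each child, their gaps sum to at most $10|U_C|$. By (7), and (6) with $\theta=R^3$, they cost $O(\lambda g+|U_C|)$, plus $O(\log N)$ per child. It remains to show that there are $O(N)$ of them overall. There are three kinds.

1. A key goes from a layout position to a partial child. Such keys belong to distinct events, so they are no more numerous than that child's seeds.
2. A key $\kappa$ goes from the position of $x$ to a full child $C'$ with $x\notin U_{C'}$. As $T(x)\le\kappa<B'$, we must have $T(x)<b$. Thus $a(x)<\kappa$, and the child deletes the key.
3. A key leaves an appended position. A seed of a full call is either deleted in that call or next extracted from a layout position. So this is the key's first extraction, or its previous extraction made it a seed of a partial call.

By Lemma 2(a) and (b), each kind occurs $O(N)$ times. ∎

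### 5.5. Choosing the Layout: The Deterministic Case

The layout must be chosen before the classes are known. The next lemma gives one order that works for every partition.

**Lemma 4.** *Let $X$ be a set of at most $N$ elements with a family of nonempty subsets, called cells, such that each element lies in at most five cells. Let $\rho$ be the number of connected components of this hypergraph. In $O(|X|)$ time one can compute a layout with the following property.*

*Partition $X$ into at most $R^3$ classes, and let $\chi_e$ be the number of classes meeting cell $e$. Give each class $K$ meeting $e$ a number $\eta_e(K)\ge0$, such that $\sum_K2^{-\eta_e(K)}\le2$. Then, with $K_x$ the class of $x$,*

$$\sum_{x\in X}\log\gamma(x)\le\sum_e\sum_{x\in e}\eta_e(K_x)+3\lambda\Big(\rho+\sum_e(\chi_e-1)\Big)+O(|X|\log\log N).\tag{8}$$

*Proof.* Take a spanning forest of the bipartite incidence graph of elements and cells, and root each tree at an element. At every vertex, put last a child whose subtree has the most elements. List the elements in preorder.

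Let $\mu(y)$ count the elements in the subtrees of the non-last children of vertex $y$. Passing from such a child to $y$ at least doubles the number of elements. So each element is counted at most $\log N$ times, and $\sum_y\mu(y)\le|X|\log N$.

For a cell $e$ with children, its *family* consists of its parent $y$ followed by its children. The first and last members are at distance at most $\delta_e=1+\mu(y)+\mu(e)$. Since an element is the parent of at most five cells, $\sum_e\delta_e=O(|X|\log N)$.

Call an element *leading* if it is a root, or if it is the first of its class in the family of its parent cell. There are at most $\rho+\sum_e(\chi_e-1)$ leading elements. The gaps of one class sum to at most $|X|$. By (6) with $\theta=R^3$, leading elements contribute at most $3\lambda$ each, plus $|X|$ in total.

The gaps of the non-leading children of $e$ in class $K$ sum to at most $\delta_e$. Apply (6) with $\theta=2^{\eta_e(K)}\log N$. Each such child contributes $\eta_e(K)+\log\log N$, and the remaining terms total at most $2\sum_e\delta_e/\log N=O(|X|)$. ∎

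**Theorem 2.** *The earliest completion times and an optimal schedule for PSP-ML can be computed deterministically in $O(m\sqrt{\log n\log\log n}+\Phi)$ time.*

*Proof.* Let $e_v=I(v)\cup\{v\}$, and use the nonempty sets $e_v\cap X$ as cells. Each event lies in at most three. Computing all layouts takes $O(NH)$ time. We sum the terms of (8) over the full calls.

In an exploration, each visited event after the first shares a set $e_v$ with an earlier one. An aborted exploration visits $k$ events or meets the earlier part of $X$. By induction, every component has at least $k$ events. Hence $\lambda\rho=O(|U_C|\log\log N)$.

The sets $U_C$ successively refine $e_v$. Summed over the calls of positive level that meet $e_v$, the number of children that meet it, minus one, is less than $|e_v|$. The terms $\lambda(\chi_e-1)$ therefore total $O(N\lambda)$.

For the cell $e_v\cap X$ and the class of child $C'$, choose

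$$\eta=\log\frac{|e_v\cap U_C|}{|e_v\cap U_{C'}|}.$$

This satisfies the condition of Lemma 4. For a fixed $x\in e_v$, the calls with $x\in U_C$ form a chain. Along it these nonnegative numbers telescope to at most $\log|e_v|$. The first term of (8) thus totals at most $\sum_v|e_v|\log|e_v|$.

We have $|e_v|\le q_j+2$ for $v=c_j$, and $|e_v|\le3$ for all other events. So this total is $O(N+\Phi)$. Lemma 3 and Theorem 1 complete the proof. ∎

### 5.6. Choosing the Layout: The Case of Shared Teachers

The bound $\Phi$ charges a teacher once for each of its learners. To avoid this, we let a teacher's ports follow a single, randomly chosen learner in the layout.

**Theorem 3.** *There is a randomized algorithm for PSP-ML that always returns the earliest completion times and an optimal schedule, in expected time $O(m\sqrt{\log n\log\log n}+\Psi)$.*

*Proof.* We change only the layout. It affects where keys are stored, but not the pools as multisets, the bounds, or the order in line 10. So the calls and their sets $X$ and $U_C$ do not depend on the random choices.

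*The layout.* Cut the ports of each teacher into *bundles* of $\lambda$ consecutive ports, the last possibly shorter. A bundle *serves* the learners of its ports.

In a call, a bundle is *active* if it meets $X$, and its first port in $X$ is its *representative*. Let $g_j$ be the number of active bundles serving $j$, and call $j$ *crowded* if $g_j\ge k$. Each active bundle that serves a crowded learner chooses one of its crowded learners $j$, with probability proportional to $2^{\lfloor(\log g_j)/\lambda\rfloor}$.

Apply Lemma 4 to the nonempty sets of the following kinds:

1. $e_v\cap X$, unless $v=c_j$ for a crowded $j$;
2. $\beta\cap X$, for each active bundle $\beta$;
3. for each crowded $j$, the representatives of the bundles that chose $j$.

Each event lies in at most five cells. The construction takes expected time $O(|X|+\sum_jg_j)$, using a precomputed table of weights. In a partial call this is $O(\lambda|X|)=O(|U_C|)$.

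Now let $C$ be full, and let $G_j(C)$ count the ports into $j$ that lie in $U_C$. The true keys of a bundle are consecutive, so any clock value separates at most one bundle. Consequently

$$g_j\le G_j(C)+2,\qquad \sum_jg_j\le|U_C|+2\lambda.$$

Thus all layouts take expected time $O(NH)$. Call an active bundle *split* if it is not contained in a single set $U_{C'}$. The number of split bundles is at most the number of children plus one.

*Components.* A component that avoids every $e_{c_j}$ with $j$ crowded is a union of components from the proof of Theorem 2. It has at least $k$ events. Any other component contains, for some crowded $j$, the event $c_j$, the event $r_j$, or a port into $j$. In the last case it contains a cell of the third kind. There are at most $\sum_jg_j/k$ crowded learners, so

$$\rho\le\Big(|X|+3\sum_jg_j\Big)\Big/k.$$

The terms $\lambda\rho$ total $O(N\lambda)$.

*Cells of the first two kinds.* They have at most $\lambda+1$ elements, so we may take $\eta=\log(\lambda+1)$. They are subsets of fixed sets of total size $O(N)$. Their terms $\chi_e-1$ therefore sum to $O(N)$, as before. Altogether these cells contribute $O(N\lambda)$.

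*Cells of the third kind.* For learner $j$ and child $C'$, put

$$y_j=\log\frac{G_j(C)}{G_j(C')},\qquad\eta=\min\{3\lambda,y_j\},$$

with $y_j=\infty$ if $G_j(C')=0$. The condition of Lemma 4 holds because there are at most $R^3$ children.

A split bundle adds $O(\lambda)$ to (8), which totals $O(N)$ by Lemma 2(c). The representative of an unsplit bundle lies in the same set $U_{C'}$ as its port into $j$. So the remaining terms $\chi_e-1$ again sum to $O(N)$. It remains to bound the expected value of $\eta$ for each active unsplit bundle $\beta\subseteq U_{C'}$.

First suppose that $\beta$ serves some $j$ with $g_j<G_j(C)/\lambda$. There are at most $\sum_jG_j(C)/\lambda\le|U_C|/\lambda$ such bundles. They contribute at most $3|U_C|$.

Next, if $\beta$ chooses $j$ with $G_j(C)<R$, charge $y_j$ to its port into $j$. These charges telescope to at most $\lambda$ per port.

For the remaining choices, let $J$ be the set of learners served by $\beta$ with $G_j(C)\ge R$, and define

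$$F_\beta(C)=1+\sum_{j\in J}G_j(C)^{1/\lambda}.$$

Every $j\in J$ satisfies $G_j(C)/\lambda\le g_j\le G_j(C)+2$. It is therefore crowded, and its weight is $\Theta(G_j(C)^{1/\lambda})$. So it is chosen with probability $O(p_j)$, where $p_j=G_j(C)^{1/\lambda}/F_\beta(C)$. Since $1-2^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$,

$$\lambda\log\frac{F_\beta(C)}{F_\beta(C')}\ \ge\ \lambda\,\frac{F_\beta(C)-F_\beta(C')}{F_\beta(C)}\ \ge\ \lambda\sum_{j\in J}p_j\big(1-2^{-y_j/\lambda}\big)\ \ge\ \frac16\sum_{j\in J}p_j\min\{3\lambda,y_j\}.$$

The expected contribution is thus at most a constant times the decrease of $\lambda\log F_\beta$. This potential is nonnegative and does not increase along the chain of calls containing $\beta$. For a bundle of teacher $i$, it starts at no more than

$$\lambda\log\big(2|\beta|\,\bar q_i^{\,1/\lambda}\big)\le\log\bar q_i+\lambda|\beta|.$$

Each teacher has at most one bundle with fewer than $\lambda$ ports. The initial potentials therefore sum to at most

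$$\Psi+|\mathcal L|(\log n)/\lambda+\lambda|\mathcal L|=\Psi+O(N\lambda).$$

Lemma 3 and Theorem 1 complete the proof. ∎

## 6. Lower Bounds

Our first bound concerns algorithms that access learning functions only by evaluation. Arbitrary arithmetic is allowed, but real numbers influence the course of the computation, including the sets evaluated, only through two-way tests. Randomized algorithms must always be correct. All algorithms above are of this kind.

**Theorem 4.** *Fix any learning network, and let the only precedences be $(s,j)$ and $(j,t)$ for $j\ne s,t$. Every such algorithm that computes all earliest completion times takes $\Omega(\Psi)$ expected steps for some durations and learning functions.*

*Proof.* For each teacher $i$, fix a learner $j(i)$ of $i$ that has $\bar q_i$ teachers. Assign the activities other than $s$ and $t$ independently and uniformly to two sets $I$ and $J$, and order them at random.

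If $i\in I$ and $j(i)\in J$, let $h_i$ count the teachers of $j(i)$ that lie in $I$ and precede $i$. Otherwise put $h_i=0$. Then $\mathbb E h_i=(\bar q_i-1)/16$. For $\bar q_i>1$, concavity gives

$$\log(1+h_i)\ge \frac{h_i}{\bar q_i-1}\log\bar q_i.$$

We may therefore fix an outcome with $\prod_i(1+h_i)\ge2^{\Psi/16}$.

For $j\in J$ let $Q_j=\mathcal T_j\cap I$. The *pattern* of a permutation of $I$ is the collection of orders that it induces on the sets $Q_j$. Insert the elements of $I$ one at a time, in the order fixed above. On inserting $i$, every pattern has at least $1+h_i$ extensions. So there are at least $2^{\Psi/16}$ patterns.

For each pattern, choose a bijection $\pi:I\to\{1,\dots,|I|\}$ that realizes it, and define an instance. Activity $i\in I$ has duration $\pi(i)$ and $l_i\equiv0$. Activity $j\in J$ has duration $n$. Its saving $l_j(Y)$ is the $|Y\cap Q_j|$-th smallest duration in $Q_j$, or zero if $Y\cap Q_j=\varnothing$. Waiting costs at least as much as it saves, so $u_j=n$.

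Let $P$ be a nonempty initial segment of $Q_j$ under $\pi$. The algorithm must evaluate $l_j$ on some $Y$ with $Y\cap Q_j=P$. Otherwise, raise $l_j$ by $1/2$ on all such sets. The function stays monotone and below $n$, and the run is unchanged, but now $u_j<n$.

Fix the random bits. There are at most $2^D$ runs of at most $D$ steps. The pattern of an instance is determined by some subset of the evaluations in its run. Each of these runs thus serves at most $2^D$ of our instances. For $D=\lfloor\Psi/32\rfloor-1$, at most a quarter of the instances are solved within $D$ steps. Averaging over the instances and the random bits proves the claim. ∎

**Corollary 1.** *In the model of Theorem 4, consider the worst-case expected time to compute all earliest completion times for projects with a given learning network and at most $c(n+|\mathcal L|)$ precedences, where $c\ge2$ is fixed.*

*(a) If $\Psi\ge(n+|\mathcal L|)\sqrt{\log n\log\log n}$, the optimal time is $\Theta(\Psi)$.*

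*(b) For a family of learning networks with $|\mathcal L|=O(n)$, the optimal time is $o(n\log n)$ if and only if $\Psi=o(n\log n)$.*

*Proof.* Combine Theorems 3 and 4. ∎

Our second bound needs neither hidden learning functions nor the full schedule. It uses $l_j(Y)=|Y|$, a member of the family in the experiments of Hill and Vossen.

**Theorem 5.** *For all positive integers $q_1,\dots,q_p$, there is a project network of size $O(\sum_jq_j)$ with these teacher counts, with $\mathcal A\cup\mathcal L$ acyclic and $l_j(Y)=|Y|$, on which every algebraic computation tree that computes the optimal makespan from the durations has depth $\Omega(\Phi)$.*

*Proof.* Let $q=\sum_jq_j$. Learner $j$ has duration $2q_j$ and has $q_j$ teachers of its own, with variable durations $x_{j,1},\dots,x_{j,q_j}$. Learner $j$ and its teachers have learner $j-1$ as their only predecessor, where learner $0$ means $s$. All teachers and learner $p$ precede $t$.

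Write $x_{j,(h)}$ for the $h$-th smallest duration in block $j$. Equation (1) gives

$$u_j-u_{j-1}=2q_j+\min\Big\{0,\ \min_h\big(x_{j,(h)}-h\big)\Big\}.$$

If all $x_{j,i}$ lie in $[1,q_j]$, the makespan therefore equals $2q$ exactly when $x_{j,(h)}\ge h$ for all $j$ and $h$. Together with $\sum_ix_{j,i}=q_j(q_j+1)/2$, this says that each block is a permutation of $1,\dots,q_j$.

With $O(q)$ further operations, a tree for the makespan thus decides membership in a set of $\prod_jq_j!$ isolated points of $\mathbb R^q$. Ben-Or (1983) proved that deciding a subset of $\mathbb R^q$ with $M$ connected components requires depth at least $c_1\log M-c_2q$, for absolute constants $c_1,c_2>0$. The depth is therefore $\Omega(\Phi)-O(q)$.

At any of these points, slightly shortening any teacher reduces the makespan. So all $q$ variables must be read, and the depth is also $\Omega(q)$. The two bounds together give $\Omega(\Phi)$. ∎

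Taking $p=1$ shows that the term $n\log n$ in Proposition 2 cannot be removed in this model, even when $m=O(n)$.

## 7. Conclusion

Up to an additive term of $O(m\sqrt{\log n\log\log n})$, the worst-case cost of computing the earliest schedule on a given learning network is of order $\Psi$. In sparse projects, a cost of order $n\log n$ is forced only by large teacher sets, and it then arises even without cycles.

Two questions remain open. The first is whether $\Psi$ can be attained deterministically. Theorem 2 does so when each teacher has a bounded number of learners, since then $\Phi=O(\Psi)$. The second is whether the additive term can be reduced to $O(m)$, in particular when every activity has at most one teacher.
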